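\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\hF}{\widehat{\mathcal F}}
\newcommand{\hS}{\widehat S}
\newcommand{\hT}{\widehat T}
\newcommand{\hPi}{\widehat\Pi}
\newcommand{\hlam}{\widehat\lambda}
\newcommand{\bPhi}{\overline\Phi}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon_{\mathrm{opt}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}

\title{Semi-Supervised Kernel Ridge Fr\'echet Regression\\
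without Eigenspace Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-supervised kernel ridge Fr\'echet regression predicts a response in a
metric space from kernel principal components of the pooled covariates.
Seo, Kim and Kim (2026) bound its prediction error by estimating the
distance between the empirical and population eigenspaces. We give one
short proof of both their basic and their refined theorem, in which that
distance never appears. The learned components reconstruct the sample at
least as well as the population components do, and a comparison of norms
carries this fact from the sample to the population. Apart from textbook
facts, the only external tool is the matrix Chernoff inequality, and the
refined theorem does not need even that. The argument also shows that the
representation term can be deleted from both bounds, and that eigengap
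assumptions are needed only to exclude a tie between two empirical
eigenvalues.
\end{abstract}

\section{Introduction}

Fr\'echet regression \citep{petersen} predicts a random object by the point
of least conditional mean squared distance. Building on the spectral
semi-supervised methods of \citet{ji} and \citet{kimkim}, \citet{skk}
estimate this criterion by ridge regression on $s$ kernel principal
components. The components are computed from $N$ covariates, of which $n$
carry a response. Their main result bounds the prediction error in terms of
truncation, noise, ridge bias, and a representation term that measures the
error in the learned eigenspace. Its basic version (their Theorem~2.1)
rests on the Davis--Kahan theorem. Its refined version (their Theorem~2.2)
rests on the block perturbation theorem of \citet{jirak} and an excess-risk
inequality of \citet{reiss}. The two proofs together use more than twenty
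lemmas, and we know of no other proof.

For scalar responses and $N=n$, it is known that prediction does not
require accurate eigenspaces. Spectral cut-off regression has been analyzed
without eigengaps \citep{dicker,blanchard}, as has subspace learning
\citep{rudi}. Closest to our approach are \citet{wahl}, who controls
principal component regression through the reconstruction error of
principal component analysis (PCA), and \citet{milbradt}, who bound that
error by a multiple of an eigenvalue tail. Those two papers use
perturbation inequalities and sub-Gaussian assumptions, which are not
available here. In addition, our regression is fitted on a subsample, and a
supremum over response pairs stands inside the $L^2$ norm. We combine their
viewpoint with the norm-comparison analysis of least squares
\citep{cohen} and the splitting into leading and tail coordinates used in
sampling recovery \citep{krieg}.

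\subsection{Contribution}

\begin{itemize}
\item \textbf{One proof for both theorems.}
We prove Theorems~2.1 and~2.2 of \citet{skk} under their original
hypotheses. The eigenspace analysis is replaced by
Lemma~\ref{lem:reconstruction}, which consists of the optimality of PCA and
two triangle inequalities.

\item \textbf{A smaller bound under weaker conditions.}
Both theorems follow from Theorem~\ref{thm:gapfree}, which has no
representation term and no eigengap assumption. In the refined setting,
fourth moments replace eighth moments and a larger ridge parameter is
allowed.

\item \textbf{Relation to the original proof.}
We keep several ideas of \citet{skk}: normalized contrasts and their
inversion, Cauchy--Schwarz on the source coefficients, stability of the
ridge smoother, averaging over the labeled subset, and the midpoint test
for ties. Everything we use from these is proved below.
\end{itemize}

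\section{Estimation and Theoretical Guarantees}

The model, the estimator and the conditions labeled M, K and R are those
of \citet{skk}.

\subsection{Sampling Scheme and Regression Model}

The pair $(X,Y)$ takes values in a product of Polish spaces $\cX$ and
$(\cY,d)$. The law $\bbP_X$ has compact support $\mathcal S$, and
$\cX_0\subseteq\mathcal S$ is a fixed Borel set of full measure. The
covariates $X_1,\dots,X_N$ are i.i.d.\ with law $\bbP_X$, and $L$ is an
independent, uniformly distributed $n$-element subset of
$[N]=\{1,\dots,N\}$. Given these, the responses $Y_i$, $i\in L$, are
independent with laws $\bbP_{Y\mid X=X_i}$. For $x\in\cX_0$ put
\[
\begin{gathered}
 M_\oplus(y,x)=\bbE[d^2(y,Y)\mid X=x],\qquad
 m_\oplus(x)=\operatorname*{argmin}_{y\in\cY}M_\oplus(y,x),\\
 \Delta_\oplus(y,x)=M_\oplus(y,x)-M_\oplus(m_\oplus(x),x).
\end{gathered}
\]

\subsection{Normalized Contrasts}

Let $\mathfrak T=\{(z,y):z\in m_\oplus(\cX_0),\ y\in\cY,\ y\ne z\}$. To each
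$t=(z,y)\in\mathfrak T$ attach
\[
 \psi_t(v)=\frac{d^2(y,v)-d^2(z,v)}{d(y,z)}-d(y,z),\qquad
 H_t(x)=\bbE[\psi_t(Y)\mid X=x].
\]
The associated noise is $\zeta_t(x,v)=\psi_t(v)-H_t(x)$, and the centered
signal is $\dot h_t=H_t-\bbE\psi_t(Y)$.

\subsection{Spectral Features and the Estimator}
\label{sec:estimator}

Fix a kernel $\kappa$ on $\cX$. Centering it in both arguments under
$\bbP_X$ gives $\kappa_0$, and centering it under the empirical law of
$X_1,\dots,X_N$ gives $\widehat\kappa_0$. The integral operator of
$\kappa_0$ on $L^2(\bbP_X)$ has positive eigenvalues
$\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $\phi_j$.
The hypotheses of each theorem below force this sequence to be infinite.
Limits are taken as $n,N\to\infty$, along deterministic choices of a rank
$s\to\infty$ with $s<N$ and of a ridge parameter $\xi>0$.

Let $\hlam_1\ge\dots\ge\hlam_N$ be the eigenvalues of the matrix
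$N^{-1}[\widehat\kappa_0(X_i,X_k)]_{i,k\le N}$. Choose orthonormal
eigenvectors $\widehat v_j$ by a Borel rule applied to that matrix. The
learned features are
\[
 \widehat\phi_j(x)=(N\hlam_j)^{-1/2}\sum_{i=1}^N
 \widehat v_{ji}\,\widehat\kappa_0(x,X_i),\qquad j\le s.
\]
Let $\mathbf q(x)\in\mathbb R^s$ be the vector of these features minus its
average over $L$, and let
$\mathbf C=n^{-1}\sum_{i\in L}\mathbf q(X_i)\mathbf q(X_i)^\top$. Define
\begin{equation}\label{eq:weights}
 a_i(x)=\frac1n+\frac1n\mathbf q(X_i)^\top
 (\mathbf C+\xi\mathbf I_s)^{-1}\mathbf q(x),\qquad
 \widehat M(y,x)=\sum_{i\in L}a_i(x)\,d^2(y,Y_i),
\end{equation}
and note that $\sum_{i\in L}a_i=1$. The estimator $\widehat m$ is any map,
jointly measurable in the data and $x$, with
\[
 \widehat M(\widehat m(x),x)\le\inf_{y\in\cY}\widehat M(y,x)+\eps .
\]
Throughout, $0\le\eps\to0$; the value zero corresponds to an exact
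minimizer, when there is one. The prediction error is
\[
 \mathfrak R=\int d^2(\widehat m(x),m_\oplus(x))\,d\bbP_X(x).
\]

\paragraph{Ties.}
We set the features to zero when $\hlam_s=0$. \citet{skk} set them to zero
on the larger event $\{\hlam_s=\hlam_{s+1}\}$, which we call the
\emph{strict convention}. Theorems~\ref{thm:basic} and~\ref{thm:refined}
are proved under both conventions.

\subsection{Regularity Conditions}

The first three conditions describe the response.

\paragraph{(M1)}
\textit{$\sigma^2:=\sup_{x\in\cX_0}M_\oplus(y_*,x)$ is finite for some
$y_*\in\cY$.}

\paragraph{(M2)}
\textit{At each $x\in\cX_0$ the minimizer $m_\oplus(x)$ exists and is
unique, and $m_\oplus$ extends to a Borel map on $\cX$.}

\paragraph{(M3)}
\textit{For each $\eta>0$, $\Delta_\oplus$ is bounded away from zero on
$\{(y,x):x\in\cX_0,\ d(y,m_\oplus(x))\ge\eta\}$. For some $c_M,\eta_M>0$
and $\beta_M>1$, the inequality
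$\Delta_\oplus(y,x)\ge c_M\,d(y,m_\oplus(x))^{\beta_M}$ holds if
$x\in\cX_0$ and $d(y,m_\oplus(x))<\eta_M$.}

\medskip\noindent
The next three describe the kernel and the cutoff.

\paragraph{(K1)}
\textit{$\kappa$ is continuous and positive definite, with
$\kappa(x,x)\le B_\kappa<\infty$ for all $x$.}

\paragraph{(K2)}
\textit{$\lambda_s>\lambda_{s+1}>0$.}

\paragraph{(K3)}
\textit{$\sqrt N(\lambda_s-\lambda_{s+1})\to\infty$.}

\medskip\noindent
The last two restrict the signal and the noise.

\paragraph{(R1)}
\textit{Each $\dot h_t$ lies in the $L^2(\bbP_X)$-closure of the
reproducing kernel Hilbert space of $\kappa_0$; equivalently,
$\dot h_t=\sum_jc_j(t)\phi_j$ in $L^2(\bbP_X)$. For fixed $r\in(0,1]$ and
$B_r>0$,}
\[
 \sup_{t\in\mathfrak T}\sum_j\lambda_j^{-r}c_j(t)^2\le B_r^2,\qquad
 \sum_j\lambda_j^r<\infty .
\]

\paragraph{(R2)}
\textit{For a fixed $C_M<\infty$, all finite families of points
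$x_i\in\cX_0$ and reals $w_i$, and independent
$Y_i\sim\bbP_{Y\mid X=x_i}$,}
\[
 \bbE\sup_{t\in\mathfrak T}\Big|\sum_iw_i\zeta_t(x_i,Y_i)\Big|^2
 \le C_M^2\sum_iw_i^2 .
\]

\subsection{Prediction Error Bounds}

Write
\[
 b_{r,s}=B_r\Big(\sum_{j>s}\lambda_j^r\Big)^{1/2},\qquad
 G_{r,s}=B_r\lambda_s^{(r-1)/2}.
\]
Each theorem asserts, for its own deterministic scale $\rho$, that
\begin{equation}\label{eq:risk}
 \mathfrak R=O_p\big(\rho^{2/(\beta_M-1)}+\rho^2+\eps^{2/\beta_M}\big).
\end{equation}
The estimator is therefore consistent whenever that scale tends to zero.

\begin{theorem}[{\citealp[Theorem~2.1]{skk}}]\label{thm:basic}
Assume \textup{(M1)--(M3), (K1)--(K3)} and \textup{(R1)--(R2)}. Let
$\xi/\lambda_s\to0$, and let $\log(2s)/\{n(\lambda_s+\xi)\}\to0$ along the
indices with $N>n$. Then \eqref{eq:risk} holds with
\[
 \rho=b_{r,s}+\sqrt{\frac sn}+G_{r,s}\frac{\xi}{\lambda_s+\xi}
 +\frac{G_{r,s}}{\sqrt N(\lambda_s-\lambda_{s+1})}.
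\]
\end{theorem}

\subsection{Spectral Refinement}

The refined theorem uses two further kernel conditions.

\paragraph{(K4)}
\textit{$\sup_j\bbE\phi_j(X)^8<\infty$.}

\paragraph{(K5)}
\textit{$\lambda_j\asymp j^{-q}$ for some $q>1$, and
$\lambda_j-\lambda_k\gtrsim j^{-q}-k^{-q}$ whenever $j\le s<k$.}

\begin{theorem}[{\citealp[Theorem~2.2]{skk}}]\label{thm:refined}
Assume \textup{(M1)--(M3), (K1), (K4)--(K5)} and \textup{(R1)--(R2)}. Let
$s\log(es)\sqrt{(\log N)/N}$, $s^2/n$ and $\xi/\lambda_s$ tend to zero. Then
\eqref{eq:risk} holds with
\[
 \rho=b_{r,s}+\sqrt{\frac sn}+G_{r,s}\frac{\xi}{\lambda_s+\xi}
 +G_{r,s}\sqrt{\frac{s^{2-q}\log(es)\log N}{N}}.
\]
\end{theorem}

\subsection{A Bound without the Representation Term}

We derive both theorems from one statement. It needs either of the
following design conditions, neither of which involves a gap.

\paragraph{(D1)}
\textit{$\sqrt N\lambda_s\to\infty$ and $\log(2s)/(n\lambda_s)\to0$.}

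\paragraph{(D2)}
\textit{$\sup_j\bbE\phi_j(X)^4<\infty$, $\lambda_j\asymp j^{-q}$ for some
$q>1$, and $s^2/n\to0$.}

\begin{theorem}\label{thm:gapfree}
Assume \textup{(M1)--(M3), (K1), (R1)--(R2)}, and either \textup{(D1)} or
\textup{(D2)}. For any sequence $\xi>0$, \eqref{eq:risk} holds with $\rho$
equal to
\[
 \rho_0:=b_{r,s}+\sqrt{\frac sn}+G_{r,s}\,\xi\sqrt{\frac{s}{\lambda_s}}.
\]
\end{theorem}

Since $s\lambda_s\le\sum_j\lambda_j<\infty$, the last term is at most a
constant times $G_{r,s}\xi/(\lambda_s+\xi)$ when $\xi\le\lambda_s$. The
fourth term of $\rho$ can thus be dropped in
Theorems~\ref{thm:basic} and~\ref{thm:refined}.

\paragraph{Polynomial rates.}
The next result contains the rate in Corollary~2.1 of \citet{skk}, which
assumes (K4), (K5) and the smaller ridge $\xi=O(s^{-(3q-1)/2})$.

\begin{corollary}\label{cor:rate}
Assume \textup{(M1)--(M3), (K1), (R1)--(R2)},
$\sup_j\bbE\phi_j(X)^4<\infty$, and $\lambda_j\asymp j^{-q}$ with $qr>2$.
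If $s\asymp n^{1/(qr)}$ and $0<\xi=O(s^{-q})$, then for any $N\ge n$,
\[
 \mathfrak R=O_p\Big(n^{-\frac{qr-1}{qr(\beta_M-1)}}
 +n^{-\frac{qr-1}{qr}}+\eps^{2/\beta_M}\Big).
\]
Under \textup{(K5)} this also holds for the strict convention.
\end{corollary}

\section{Discussion}

The proof uses two properties of the learned features: least squares on
their span is stable, and they reconstruct the kernel feature map nearly as
well as the population eigenfunctions do. Neither requires the two
eigenspaces to be close. As a result, $N$ enters Theorem~\ref{thm:gapfree}
only through the range of admissible ranks. The decrease in $N$ of the
bounds in Theorems~\ref{thm:basic} and~\ref{thm:refined} therefore does not
itself show a gain from unlabeled data, although such gains may well occur
in finite samples. We prove no lower bounds, and we do not treat the hybrid
estimators of \citet{skk}.

\clearpage
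\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section*{Overview}

Section~\ref{app:prelim} rewrites the estimator in Mercer coordinates.
Section~\ref{app:technical} compares empirical and population norms, bounds
the reconstruction error and the contrast error, and passes to distances in
$\cY$. Its last lemma serves only for the strict convention.
Section~\ref{app:proofs} deduces the results of the main text.

\section{Preliminaries}\label{app:prelim}

\subsection{Notation and conventions}

Condition (K1) is in force from now on. Constants implied by $\lesssim$ do
not depend on $n,N,s,\xi$. For a function $f$ with values in $\mathbb R$ or
$\ell^2$, let $\|f\|_2$ be its $L^2(\bbP_X)$ norm, computed with the data
held fixed. For $I=L$ or $I=[N]$ put
$\|f\|_I^2=|I|^{-1}\sum_{i\in I}\|f(X_i)\|^2$, and shorten the subscript
$[N]$ to $N$. In both cases $(X_i)_{i\in I}$ is an i.i.d.\ sample from
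$\bbP_X$, because $L$ is independent of the covariates.

Under (D1) we use the matrix Chernoff inequality for sampling without
replacement \citep[Theorem~2.2 with $\delta=1/2$]{tropp}. If fixed vectors
$v_1,\dots,v_N\in\mathbb R^k$ satisfy
$N^{-1}\sum_iv_iv_i^\top=\mathbf I_k$ and $\max_i\|v_i\|^2\le A$, then
\begin{equation}\label{eq:chernoff}
 \bbP\Big\{\lambda_{\min}\Big(\frac1n\sum_{i\in L}v_iv_i^\top\Big)
 \le\frac12\Big\}\le k\,(2/e)^{n/(2A)}\le k\,e^{-n/(8A)}.
\end{equation}

\subsection{Spectral coordinates and the ridge smoother}

Put $\Phi_j=\sqrt{\lambda_j}\phi_j$ and $\Phi=(\Phi_j)_{j\ge1}$. Mercer's
theorem gives $\kappa_0(x,x')=\langle\Phi(x),\Phi(x')\rangle_{\ell^2}$ on
$\mathcal S\times\mathcal S$. With $C_\kappa=4B_\kappa$ it follows that
\begin{equation}\label{eq:trace}
 \bbE\Phi(X)=0,\qquad \sup_{x\in\mathcal S}\|\Phi(x)\|^2\le C_\kappa,\qquad
 s\lambda_s\le\sum_j\lambda_j\le C_\kappa .
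\end{equation}
Call $f=c_f+\langle\theta_f,\Phi\rangle$, with $c_f\in\mathbb R$ and
$\theta_f\in\ell^2$, an \emph{affine} function with slope $\theta_f$. It
satisfies $\|f\|_2^2=c_f^2+\sum_j\lambda_j\theta_{f,j}^2$, so its
coefficients are unique. Let
\[
 \bPhi=\frac1N\sum_{i=1}^N\Phi(X_i),\qquad
 \hT=\frac1N\sum_{i=1}^N(\Phi(X_i)-\bPhi)\otimes(\Phi(X_i)-\bPhi).
\]
The pooled sample variance of $f$ is $\langle\theta_f,\hT\theta_f\rangle$,
so
\begin{equation}\label{eq:variance}
 \langle\theta_f,\hT\theta_f\rangle\le\|f\|_N^2,
 \quad\text{with equality if }c_f=-\langle\theta_f,\bPhi\rangle .
\end{equation}

Empirical centering removes functions of a single argument, and hence
$\widehat\kappa_0(x,x')=\langle\Phi(x)-\bPhi,\Phi(x')-\bPhi\rangle$. By the
singular value decomposition, the positive $\hlam_j$ are exactly the
positive eigenvalues of $\hT$, with orthonormal eigenvectors
$\widehat e_j=(N\hlam_j)^{-1/2}\sum_i\widehat v_{ji}(\Phi(X_i)-\bPhi)$.
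Let $\hPi$ be the orthogonal projector onto the span of those
$\widehat e_j$ with $j\le s$; it does not depend on $L$. Let $\Pi$ be the
projector onto the first $s$ coordinates of $\ell^2$, and define
\[
 \cF=\{f\text{ affine}:\theta_f\in\ran\Pi\},\qquad
 \hF=\{f\text{ affine}:\theta_f\in\ran\hPi\}.
\]

Suppose $\hlam_s>0$. Then
$\widehat\phi_j=\langle\widehat e_j,\Phi-\bPhi\rangle$, so $\hF$ consists of
the functions $c+\mathbf b^\top\mathbf q$, and the slope of such a function
has norm $\|\mathbf b\|$. For $u\in\mathbb R^L$, formula \eqref{eq:weights}
says that $\hS u:=\sum_{i\in L}u_ia_i$ minimizes
$\|u-f\|_L^2+\xi\|\theta_f\|^2$ over $f\in\hF$. Its normal equations are
\begin{equation}\label{eq:normal}
 \langle u-\hS u,g\rangle_L=\xi\langle\theta_{\hS u},\theta_g\rangle,
 \qquad g\in\hF .
\end{equation}
We apply $\hS$ to a function $u$ through its values $u_i=u(X_i)$.

\section{Technical Results}\label{app:technical}

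\subsection{Empirical design lemmas}

For $\mu\notin\{0,\lambda_1,\lambda_2,\dots\}$ and affine $f$, set
\[
 \|f\|_{(\mu)}^2=c_f^2+\sum_j|\lambda_j-\mu|\,\theta_{f,j}^2,\qquad
 W_\mu(x)=1+\sum_j\frac{\lambda_j\phi_j(x)^2}{|\lambda_j-\mu|}.
\]
By \eqref{eq:trace} and by Minkowski's inequality, respectively,
\begin{equation}\label{eq:leverage}
 \sup_{\mathcal S}W_\mu\le1+\frac{C_\kappa}{\inf_j|\lambda_j-\mu|},\qquad
 \|W_\mu\|_2\le1+\sup_k\|\phi_k^2\|_2\sum_j\frac{\lambda_j}{|\lambda_j-\mu|}.
\end{equation}
The first lemma is a second-moment form of the covariance comparison
customary in kernel regression; compare \citet{caponnetto}.

\begin{lemma}[Second-moment comparison]\label{lem:moment}
For $I\in\{L,[N]\}$ there is a random variable $\delta_I(\mu)\ge0$ with
$\bbE\delta_I(\mu)^2\le\|W_\mu\|_2^2/|I|$ such that every affine $f$
satisfies
\[
 \big|\|f\|_I^2-\|f\|_2^2\big|\le\delta_I(\mu)\|f\|_{(\mu)}^2 .
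\]
Moreover, $f(x)^2\le W_\mu(x)\|f\|_{(\mu)}^2$ on $\mathcal S$.
\end{lemma}

\begin{proof}
Let $U=(1,(\Phi_j/|\lambda_j-\mu|^{1/2})_{j\ge1})$. Then $\|U\|^2=W_\mu$, and
$f=\langle\alpha,U\rangle$ with $\|\alpha\|=\|f\|_{(\mu)}$. Let
$\delta_I(\mu)$ be the Hilbert--Schmidt norm of
$|I|^{-1}\sum_{i\in I}U(X_i)\otimes U(X_i)-\bbE[U(X)\otimes U(X)]$.
Both inequalities for $f$ follow from Cauchy--Schwarz. By independence,
$\bbE\delta_I(\mu)^2\le\bbE\|U(X)\|^4/|I|$.
\end{proof}

\begin{lemma}[Norm comparison on the two feature spaces]\label{lem:design}
Under \textup{(D1)} or \textup{(D2)} there is an event $\Omega$, determined
by the covariates and $L$, such that $\bbP(\Omega)\to1$ and, on $\Omega$,
$\hlam_s\ge\lambda_s/2$ and
\begin{align}
 \|f\|_2^2&\le2\|f\|_N^2&&\text{for all }f\in\cF,\label{eq:pop}\\
 \|f\|_2^2+\lambda_s\|\theta_f\|^2&\le8\|f\|_L^2
 &&\text{for all }f\in\hF.\label{eq:learned}
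\end{align}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:moment} with $\mu=-\lambda_s$, for which
$\|f\|_{(\mu)}^2=\|f\|_2^2+\lambda_s\|\theta_f\|^2$. By
\eqref{eq:leverage}, $W_\mu\le2C_\kappa/\lambda_s$. Under (D2) we also have
$\|W_\mu\|_2\lesssim s+\lambda_s^{-1}\sum_{j>s}\lambda_j\lesssim s$. Thus
$\delta_N=o_p(1)$ under either condition, and $\delta_L=o_p(1)$ under (D2).
Work on the event $\{\delta_N\le1/4\}$.

If $f\in\cF$, then $\lambda_s\|\theta_f\|^2\le\|f\|_2^2$, and so
\[
 \|f\|_N^2\ge\|f\|_2^2-\tfrac14\|f\|_{(\mu)}^2
 \ge\tfrac12\|f\|_2^2\ge\tfrac12\lambda_s\|\theta_f\|^2 .
\]
This proves \eqref{eq:pop}. By the equality case of \eqref{eq:variance} and
the min--max principle, it also gives $\hlam_s\ge\lambda_s/2$.

If $f\in\hF$, then \eqref{eq:variance} now yields
$\lambda_s\|\theta_f\|^2\le2\langle\theta_f,\hT\theta_f\rangle\le2\|f\|_N^2$.
Adding $\|f\|_2^2\le\|f\|_N^2+\frac14\|f\|_{(\mu)}^2$ and rearranging gives
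\begin{equation}\label{eq:pooled}
 \|f\|_{(\mu)}^2\le4\|f\|_N^2,\qquad f\in\hF .
\end{equation}

Let $\Omega$ be the event that $\delta_N\le1/4$ and
$\|f\|_N^2\le2\|f\|_L^2$ for all $f\in\hF$. On $\Omega$,
\eqref{eq:learned} follows from \eqref{eq:pooled}. Under (D2) we have
$\bbP(\Omega)\to1$ because Lemma~\ref{lem:moment} and \eqref{eq:pooled} give
$\|f\|_N^2-\|f\|_L^2\le4(\delta_N+\delta_L)\|f\|_N^2$ on $\hF$.

Under (D1), condition on covariates for which $\delta_N\le1/4$. Take a basis
$f_0,\dots,f_s$ of $\hF$ that is orthonormal for $\|\cdot\|_N$, and put
$v_i=(f_k(X_i))_{k=0}^s$. By Lemma~\ref{lem:moment} and \eqref{eq:pooled},
\[
 \|v_i\|^2=\sup\{f(X_i)^2:f\in\hF,\ \|f\|_N=1\}
 \le4W_\mu(X_i)\le8C_\kappa/\lambda_s .
\]
By \eqref{eq:chernoff}, the conditional probability of $\Omega^c$ is at most
$(s+1)e^{-n\lambda_s/(64C_\kappa)}$, which tends to zero.
\end{proof}

\subsection{Reconstruction and fixed-design bounds}

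In this subsection and the next, assume (D1) or (D2) and let $\Omega$ be the
event of Lemma~\ref{lem:design}. Define the PCA residual and the eigenvalue
tail by
\[
 w=(\Id-\hPi)(\Phi-\bPhi),\qquad \tau=\sum_{j>s}\lambda_j .
\]
The following lemma takes the place of eigenspace perturbation theory.

\begin{lemma}[Reconstruction error]\label{lem:reconstruction}
$\bbE\|w\|_L^2\le\tau$ and $\bbE[\mathbf 1_\Omega\|w\|_2^2]\le15\tau$.
\end{lemma}

\begin{proof}
Let $\Phi_>=(\Id-\Pi)\Phi$, so that
$\bbE\|\Phi_>\|_N^2=\|\Phi_>\|_2^2=\tau$. Among orthogonal projectors of rank
at most $s$, $\hPi$ captures the most empirical variance. Hence
\begin{equation}\label{eq:pca}
 \|w\|_N^2=\tr\{(\Id-\hPi)\hT\}\le\tr\{(\Id-\Pi)\hT\}\le\|\Phi_>\|_N^2 .
\end{equation}
Since $w$ does not depend on $L$, averaging over $L$ gives
$\bbE\|w\|_L^2=\bbE\|w\|_N^2\le\tau$.

Next split $w=w'+w''$, where
\[
 w'=(\Id-\hPi)(\Pi\Phi-\bPhi),\qquad w''=(\Id-\hPi)\Phi_> .
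\]
Whatever $\hPi$ is, each coordinate of $w'$ is a linear combination of
$1,\phi_1,\dots,\phi_s$ and so belongs to $\cF$. Summing \eqref{eq:pop} over
the coordinates gives $\|w'\|_2\le\sqrt2\|w'\|_N$ on $\Omega$. Also
$\|w''(x)\|\le\|\Phi_>(x)\|$ for every $x$. Together with \eqref{eq:pca},
this shows that on $\Omega$
\[
 \|w\|_2\le\sqrt2\big(\|w\|_N+\|w''\|_N\big)+\|w''\|_2
 \le2\sqrt2\,\|\Phi_>\|_N+\sqrt\tau .
\]
The right side has second moment at most $(2\sqrt2+1)^2\tau\le15\tau$.
\end{proof}

The next lemma is the least-squares argument of \citet{cohen}, with a
penalty added.

\begin{lemma}[Ridge smoother]\label{lem:ridge}
On $\Omega$ we have $\sum_{i\in L}\|a_i\|_2^2\le8(s+1)/n$. Moreover, for
every square-integrable function $u$ and every $f\in\hF$,
\begin{equation}\label{eq:oracle}
 \|u-\hS u\|_2^2\le3\|u-f\|_2^2+24\|u-f\|_L^2
 +192\,\frac{\xi^2}{\lambda_s}\|\theta_f\|^2 .
\end{equation}
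\end{lemma}

\begin{proof}
Taking $g=\hS u$ in \eqref{eq:normal} gives
$\|\hS u\|_L^2\le\langle u,\hS u\rangle_L$, hence $\|\hS u\|_L\le\|u\|_L$.
By \eqref{eq:learned},
\begin{equation}\label{eq:stable}
 \|\hS u\|_2^2\le8\|u\|_L^2 .
\end{equation}
As a map from Euclidean $\mathbb R^L$ to $L^2(\bbP_X)$, $\hS$ therefore has
squared operator norm at most $8/n$, and its rank is at most $s+1$. Its
squared Hilbert--Schmidt norm is $\sum_i\|a_i\|_2^2$, which proves the first
claim.

Now apply \eqref{eq:normal} with input $f$ and with $g=f-\hS f\in\hF$. Using
\eqref{eq:learned} in the last step,
\[
 \|g\|_L^2=\xi\langle\theta_f-\theta_g,\theta_g\rangle
 \le\xi\|\theta_f\|\|\theta_g\|
 \le\xi\|\theta_f\|\sqrt{8/\lambda_s}\,\|g\|_L .
\]
Hence $\|g\|_2^2\le8\|g\|_L^2\le64\xi^2\|\theta_f\|^2/\lambda_s$. Since
$u-\hS u=(u-f)-\hS(u-f)+g$, this and \eqref{eq:stable} give
\eqref{eq:oracle}.
\end{proof}

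\subsection{Normalized-contrast inequality}

For $x\in\cX_0$ define the contrast error
\[
 R(x)=\sup_{t\in\mathfrak T}
 \Big|\sum_{i\in L}a_i(x)\psi_t(Y_i)-H_t(x)\Big| .
\]
Under (M1), $M_\oplus(\cdot,x)^{1/2}$ is finite and $1$-Lipschitz, so the
expression inside the supremum is continuous in $t$. We may therefore
restrict $t$ to a fixed countable dense subset $\mathfrak T_0$ of
$\mathfrak T\subset\cY^2$. In particular, $R$ is jointly measurable in the
data and $x$.

\begin{proposition}[Contrast error]\label{prop:contrast}
Under the hypotheses of Theorem~\ref{thm:gapfree},
$\bbE[\mathbf 1_\Omega\|R\|_2^2]\lesssim\rho_0^2$.
\end{proposition}

\begin{proof}
The weights sum to one, so $R\le R_1+R_2$ with
\[
 R_1=\sup_{t\in\mathfrak T_0}\Big|\sum_{i\in L}a_i\,\zeta_t(X_i,Y_i)\Big|,
 \qquad
 R_2=\sup_{t\in\mathfrak T_0}|\dot h_t-\hS\dot h_t| .
\]

\emph{Noise.} Given the covariates and $L$, the weights and
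$\mathbf 1_\Omega$ are fixed. Apply (R2) at each $x$, integrate over $x$, and
use Lemma~\ref{lem:ridge}:
\[
 \bbE[\mathbf 1_\Omega\|R_1\|_2^2]\le8C_M^2(s+1)/n .
\]

\emph{Signal.} By (R1), $\sum_j\lambda_j^r\phi_j(x)^2<\infty$ for almost
every $x$. At such points $\sum_jc_j(t)\phi_j(x)$ converges absolutely, by
Cauchy--Schwarz. Outside a single null set, its sum equals $\dot h_t(x)$ for
all $t\in\mathfrak T_0$. Almost surely no $X_i$ falls in that set, so $\hS$
can be applied term by term. Cauchy--Schwarz and (R1) then give
$R_2^2\le B_r^2\sum_j\lambda_j^r(\phi_j-\hS\phi_j)^2$ almost everywhere.
Since $\lambda_j^{r-1}\le\lambda_s^{r-1}$ for $j\le s$,
\[
 \|R_2\|_2^2\le G_{r,s}^2\sum_{j\le s}\|\Phi_j-\hS\Phi_j\|_2^2
 +B_r^2\sum_{j>s}\lambda_j^r\|\phi_j-\hS\phi_j\|_2^2 .
\]

For $j>s$, use \eqref{eq:oracle} with $u=\phi_j$ and $f=0$. As
$\bbE\|\phi_j\|_L^2=1$, it gives
$\bbE[\mathbf 1_\Omega\|\phi_j-\hS\phi_j\|_2^2]\le27$.

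For $j\le s$, use \eqref{eq:oracle} with $u=\Phi_j$ and $f=\Phi_j-w_j$. This
$f$ is the $j$th coordinate of $\bPhi+\hPi(\Phi-\bPhi)$, so it lies in $\hF$
and $\|\theta_f\|\le1$. By Lemma~\ref{lem:reconstruction},
\[
 \bbE\Big[\mathbf 1_\Omega\sum_{j\le s}\|\Phi_j-\hS\Phi_j\|_2^2\Big]
 \le45\tau+24\tau+192\,\frac{s\xi^2}{\lambda_s}.
\]

Finally, $\lambda_s^{r-1}\lambda_j\le\lambda_j^r$ for $j>s$, so
$G_{r,s}^2\tau\le b_{r,s}^2$. The cost of learning the features is thus
absorbed by the truncation error, and
\[
 \bbE[\mathbf 1_\Omega\|R_2\|_2^2]
 \le96\,b_{r,s}^2+192\,G_{r,s}^2\,\frac{s\xi^2}{\lambda_s}.\qedhere
\]
\end{proof}

\subsection{Argmin inversion}

\begin{lemma}[From contrasts to distances]\label{lem:inversion}
Assume \textup{(M1)--(M3)} and put $\gamma=\min\{1,1/(\beta_M-1)\}$. There
is a constant $c>0$ such that, if $\eps<c$, then for every $x\in\cX_0$,
\[
 d(\widehat m(x),m_\oplus(x))
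 \le\max\big\{R(x)/c,\ (R(x)/c)^\gamma,\ (\eps/c)^{1/\beta_M}\big\}.
\]
\end{lemma}

\begin{proof}
Write $z=m_\oplus(x)$ and $D=d(y,z)$. Let $\omega(D)=D^{\beta_M}$ for
$D\le1$ and $\omega(D)=D^2$ for $D>1$. We first find $c>0$ with
\begin{equation}\label{eq:growth}
 \Delta_\oplus(y,x)\ge2c\,\omega(D)\qquad\text{for all }x\in\cX_0,\ y\in\cY .
\end{equation}
For $D<\min\{\eta_M,1\}$ this is the second part of (M3). Taking conditional
expectations in $d^2(y,Y)\ge(D-d(z,Y))^2$ and using
$M_\oplus(z,x)\le\sigma^2$ gives $\Delta_\oplus(y,x)\ge D^2-2\sigma D$. This
is at least $\omega(D)/2$ for $D>\max\{4\sigma,1\}$. In the remaining range
$\omega$ is bounded, and $\Delta_\oplus$ is bounded away from zero by the
first part of (M3). This proves \eqref{eq:growth}.

Now take $y=\widehat m(x)$; we may assume $D>0$. For $t=(z,y)$,
\[
 \Delta_\oplus(y,x)=D^2+DH_t(x),\qquad
 \eps\ge\widehat M(y,x)-\widehat M(z,x)
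 =D^2+D\sum_{i\in L}a_i(x)\psi_t(Y_i).
\]
Subtracting gives $2c\,\omega(D)\le DR(x)+\eps$. Hence
$\omega(D)\le\eps/c$ or $\omega(D)/D\le R(x)/c$. In the first case
$\omega(D)<1$, so $D\le(\eps/c)^{1/\beta_M}$. In the second case, either
$D>1$ and $D\le R(x)/c$, or $D\le1$ and
$D\le D^{(\beta_M-1)\gamma}\le(R(x)/c)^\gamma$.
\end{proof}

\subsection{Empirical cutoff separation}

Eigengaps are used only here. Testing at the midpoint of the gap follows
\citet{skk}, and the sum that arises is bounded by twice the relative rank
of \citet{jirak}.

\begin{lemma}[No tie at the cutoff]\label{lem:tie}
Assume either \textup{(i)} \textup{(K2)--(K3)}, or \textup{(ii)}
\textup{(K5)}, $\sup_j\bbE\phi_j(X)^4<\infty$ and $s\log(es)/\sqrt N\to0$.
Then $\bbP(\hlam_s>\hlam_{s+1})\to1$.
\end{lemma}

\begin{proof}
In both cases $\lambda_s>\lambda_{s+1}$. Take
$\mu=(\lambda_s+\lambda_{s+1})/2$ in Lemma~\ref{lem:moment}. If
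$\delta_N(\mu)<1$, then for affine $f$,
\[
\begin{aligned}
 \|f\|_N^2&>\|f\|_2^2-\|f\|_{(\mu)}^2=\mu\|\theta_f\|^2
 &&\text{when }0\ne\theta_f\in\ran\Pi,\\
 \|f\|_N^2&\le\|f\|_2^2+\|f\|_{(\mu)}^2=\mu\|\theta_f\|^2
 &&\text{when }\Pi\theta_f=0\text{ and }c_f=0 .
\end{aligned}
\]
By \eqref{eq:variance} and the min--max principle,
$\hlam_s>\mu\ge\hlam_{s+1}$. It therefore suffices to show that
$\|W_\mu\|_2=o(\sqrt N)$.

In case (i) this follows from the first bound in \eqref{eq:leverage}. In
case (ii), $|\lambda_j-\mu|$ is at least $(\lambda_j-\lambda_{s+1})/2$ for
$j\le s$ and at least $(\lambda_s-\lambda_j)/2$ for $j>s$. Condition (K5)
and the inequality $1-a^q\ge1-a$ on $[0,1]$ give
\[
 \sum_j\frac{\lambda_j}{|\lambda_j-\mu|}
 \lesssim\sum_{j\le s}\frac{s+1}{s+1-j}
 +\sum_{j>s}\Big(\frac sj\Big)^q\frac{j}{j-s}
 \lesssim s\log(es).
\]
Here the terms of the last sum are at most $2s/(j-s)$ for $j\le2s$ and at
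most $2(s/j)^q$ for $j>2s$. The second bound in \eqref{eq:leverage}
completes the proof.
\end{proof}

\section{Proofs of the Main-Text Results}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:gapfree}]
Proposition~\ref{prop:contrast}, Markov's inequality and $\bbP(\Omega)\to1$
give $\|R\|_2=O_p(\rho_0)$. Eventually $\eps<c$. Square the bound of
Lemma~\ref{lem:inversion}, integrate over $x$, and apply Jensen's inequality
with $\gamma\le1$ to get
\begin{equation}\label{eq:final}
 \mathfrak R\lesssim\|R\|_2^2+\|R\|_2^{2\gamma}+\eps^{2/\beta_M}.
\end{equation}
Since $2\gamma$ is either $2$ or $2/(\beta_M-1)$, \eqref{eq:risk} follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:basic} and~\ref{thm:refined}]
In both theorems $\xi\le\lambda_s$ eventually. By \eqref{eq:trace},
\[
 \xi\sqrt{s/\lambda_s}\le\sqrt{C_\kappa}\,\xi/\lambda_s
 \le2\sqrt{C_\kappa}\,\xi/(\lambda_s+\xi),
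\]
so $\rho_0$ is at most a constant times the sum of the first three terms of
$\rho$.

The hypotheses of Theorem~\ref{thm:refined} imply (D2). Those of
Theorem~\ref{thm:basic} imply (D1). Indeed, (K3) gives
$\sqrt N\lambda_s\to\infty$. Along $N>n$, the second part of (D1) follows
from the assumed limit and $\xi\le\lambda_s$. Along $N=n$, the inequalities
$\log(2s)\le s\le C_\kappa/\lambda_s$ give
$\log(2s)/(n\lambda_s)\le C_\kappa/(N\lambda_s^2)\to0$.
Theorem~\ref{thm:gapfree} now proves both results under our convention for
ties.

The strict convention changes the weights only on
$\{\hlam_s=\hlam_{s+1}\}$, whose probability tends to zero by
Lemma~\ref{lem:tie}. So $\|R\|_2=O_p(\rho_0)$ remains true. Inequality
\eqref{eq:final} remains true as well, because Lemma~\ref{lem:inversion}
uses nothing about the weights except that they sum to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
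Since $qr>2$, we have $s^2/n\to0$, and (D2) holds. Moreover,
\[
 \rho_0^2\lesssim s^{1-qr}+\frac sn+s^{q(1-r)}\,s^{-2q}\,s^{1+q}
 \lesssim s^{1-qr}+\frac sn\lesssim n^{-(qr-1)/(qr)} .
\]
Theorem~\ref{thm:gapfree} gives the rate. Also $s\log(es)/\sqrt N\to0$, so
under (K5) Lemma~\ref{lem:tie} transfers the rate to the strict convention,
as in the preceding proof.
\end{proof}

\end{document}
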